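# A Short Proof of the Nash Equilibrium in a Calculus of Variations Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit a two-player game of Boyer, Luo, and Penmetsa whose payoff is a functional depending on a parameter $a$. A short proof is given of their theorem that, for $0\le a\le\pi^3/4$, the only Nash equilibrium has both players choosing $\frac a4t(2-t)$. The proof uses one elementary lemma twice and needs no Fourier series or critical points. Finally, the same method gives a necessary and sufficient condition on $a>0$ for this pair to be an equilibrium.

## 1 Introduction

The game of Boyer, Luo, and Penmetsa [1] is played as follows. Fix $a\ge0$. Each of two players picks a *strategy*, which is a differentiable function on $[0,1]$. Their choices $f$ and $g$ must satisfy

$$f(0)=f'(1)=0,\qquad g(0)=g'(1)=0.$$

The first player then pays the second

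$$S(f,g)=\int_0^1\Big(f'(t)^2-g'(t)^2-a\sin\big(f(t)-g(t)\big)\Big)\,dt.$$

For the payments to be finite, the derivatives must be square-integrable, and we assume this throughout. The fundamental theorem of calculus holds for every differentiable function with an integrable derivative [2, Theorem 7.21], so we may substitute and integrate by parts as usual.

Notice that $S(f,g)=-S(g,f)$. A pair $(f,g)$ is a *Nash equilibrium* if neither player gains by changing strategy alone:

$$S(f,\tilde g)\le S(f,g)\le S(\tilde f,g)\qquad\text{for all strategies }\tilde f,\tilde g.$$

The main theorem of [1] says that for $0\le a\le\pi^3/4$, the only Nash equilibrium is $(F,F)$, where

$$F(t)=\frac a4\,t(2-t).$$

The proof in [1], which is the only earlier one we know, combines two separately proved lemmas. The first is the bound $y-\sin y\le y^2/\pi$, obtained by studying the critical points of $(y-\sin y)/y^2$. The second is Wirtinger's inequality, obtained from Fourier series on a doubled interval and brought back to $[0,1]$ by reflection.

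We keep the reduction of the game to these two inequalities from [1]. Our simplification is that they do not need separate arguments: the sine bound follows by putting a sine into Wirtinger's inequality. That inequality, in turn, takes one line directly on $[0,1]$. The same computation gives the strict inequality needed for uniqueness, even at $a=\pi^3/4$.

## 2 One Lemma

### 2.1 Integrals and a Quarter Disk

**Lemma:** If $u$ is differentiable on $[0,1]$, $u'$ is square-integrable, and $u(0)=0$, then

$$4\int_0^1u'^2\,dt\ge\pi^2\int_0^1u^2\,dt.$$

**Proof:** Let $M=\max|u|$. Changing the sign of $u$ if necessary, we have $u(T)=M$ for some $T$. The integrand on the left below is nonnegative, so we may discard the interval $[T,1]$ and use $p^2+q^2\ge2pq$ to get

$$\int_0^1\Big(4u'^2+\pi^2(M^2-u^2)\Big)dt\ \ge\ 4\pi\int_0^Tu'\sqrt{M^2-u^2}\,dt=4\pi\int_0^M\sqrt{M^2-x^2}\,dx=\pi^2M^2.$$

The last integral is the area of a quarter disk of radius $M$. Subtracting $\pi^2M^2$ from both ends proves the lemma. ∎

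This form of Wirtinger's inequality is classical [3, §§7.6–7.7]. Its usual Fourier-free proof uses a cotangent weight and needs a limiting argument at the pole, whereas nothing above is singular. The device of bounding a sum of squares by an exact derivative is also old; see Benson [4] and the Modica–Mortola argument [5].

### 2.2 Applying the Lemma to a Sine

**Corollary:** For every real $y$,

$$y-\sin y\le\frac{y^2}{\pi},$$

and the inequality is strict unless $y=0$ or $y=\pi$.

**Proof:** Apply the lemma to $u(t)=\sin(yt/2)$:

$$y^2=\int_0^1\big(4u'^2+y^2u^2\big)\,dt\ \ge\ (\pi^2+y^2)\int_0^1u^2\,dt\ \ge\ 2\pi y\int_0^1u^2\,dt=\pi(y-\sin y).$$

The gap in the second inequality is $(y-\pi)^2\int_0^1u^2\,dt$, which is positive unless $y=0$ or $y=\pi$. ∎

For $y\ne0$, the first inequality in this chain rearranges to Redheffer's inequality $\frac{\sin y}{y}\ge\frac{\pi^2-y^2}{\pi^2+y^2}$ [6]. The derivation was suggested by the classical link between Wirtinger's inequality and isoperimetry [3, §7.7], since for $0<y<2\pi$ the corollary is Dido's inequality for a circular segment.

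## 3 When $a$ is small

### 3.1 Playing Against $F$

Let $f$ be any strategy and, following [1], put $h=F-f$. Then $f'^2-F'^2=h'^2-2F'h'$. Since $2F'=a(1-t)$ and $h(0)=0$, integration by parts gives $\int_0^12F'h'\,dt=a\int_0^1h\,dt$. Therefore,

$$S(f,F)=\int_0^1\Big(h'^2-a(h-\sin h)\Big)\,dt.\tag{1}$$

### 3.2 Proof of the Nash Equilibrium

**Theorem:** For $0\le a\le\pi^3/4$, we have $S(f,F)>0$ for every strategy $f\ne F$, and $(F,F)$ is the unique Nash equilibrium.

**Proof:** By the corollary and the bound on $a$,

$$a(y-\sin y)\le\frac a\pi y^2\le\frac{\pi^2}{4}y^2.$$

When $0<|y|<\pi$, one of these inequalities is strict: the first if $a>0$, and the second if $a=0$.

If $f\ne F$, then $h=F-f$ is continuous, starts at $0$, and is not identically zero. So $0<|h|<\pi$ on some interval. Now (1) and the lemma give

$$S(f,F)>\int_0^1\Big(h'^2-\frac{\pi^2}{4}h^2\Big)\,dt\ge0.$$

By antisymmetry, $S(F,g)\le0=S(F,F)\le S(f,F)$ for all strategies $f$ and $g$. Thus $(F,F)$ is a Nash equilibrium.

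If $(f,g)$ is any Nash equilibrium, then neither player gains by switching to $F$, so

$$0\le S(f,F)\le S(f,g)\le S(F,g)\le0.\tag{2}$$

Hence $S(f,F)=S(g,F)=0$, which forces $f=g=F$. ∎

Note: Uniqueness also holds among mixed strategies for which $\int_0^1f'^2\,dt$ has finite expectation. Indeed, (2) then holds for the expected payments, so each player chooses $F$ with probability one.

## 4 When $a$ is large

The proof of the theorem is complete, and this section is a supplement. We can use the argument of Section 2.1 on (1) directly, without first comparing with a quadratic, and nothing is then lost. Benguria and Depassier [7] use related pointwise inequalities for nonlinear eigenvalue problems.

Let $V(y)=y-\sin y$, which is strictly increasing with $V(0)=0$. For $M\ge0$, define

$$A(M)=\int_0^M\sqrt{V(M)-V(y)}\,dy.$$

**Proposition:** For $a>0$, the pair $(F,F)$ is a Nash equilibrium if and only if

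$$a\le a_*:=\inf_{M>0}\frac{4A(M)^2}{V(M)^2}.$$

**Proof:** Write $I(h)$ for the right side of (1). By antisymmetry, $(F,F)$ is an equilibrium exactly when $I(F-f)\ge0$ for every strategy $f$.

First, suppose that $a\le a_*$. Let $h=F-f$ and $M=\max h=h(T)\ge0$. As in the lemma,

$$I(h)+aV(M)=\int_0^1\Big(h'^2+a\big(V(M)-V(h)\big)\Big)dt\ge2\sqrt a\int_0^Th'\sqrt{V(M)-V(h)}\,dt=2\sqrt a\,A(M).$$

The right side is at least $aV(M)$, so $I(h)\ge0$.

Next, suppose that $a>a_*$, and choose $M>0$ with $2\sqrt a\,A(M)<aV(M)$. Let $h$ solve

$$h'=\sqrt{a\big(V(M)-V(h)\big)},\qquad h(0)=0,$$

staying equal to $M$ if it reaches that value. Then $h$ is continuously differentiable on $[0,1]$, with $0\le h\le M$, and

$$I(h)+aV(M)=2\int_0^1h'^2\,dt=2\sqrt a\int_0^{h(1)}\sqrt{V(M)-V(y)}\,dy\le2\sqrt a\,A(M).$$

Thus $I(h)<0$. To meet the boundary condition at $t=1$, set

$$h_n(t)=\int_0^th'(s)\min\{1,\,n(1-s)\}\,ds.$$

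Then $F-h_n$ is a strategy, $|h_n'|\le|h'|$, and $h_n\to h$ uniformly. So $I(h_n)<0$ for large $n$, and $(F,F)$ is not an equilibrium. ∎

## 5 Future Work

The theorem shows that $a_*\ge\pi^3/4$, and a natural next step is to compute $a_*$ with rigorous error bounds. We have not determined the equilibria for $a>a_*$. The computations in [1] suggest mixtures of two functions, and then of three as $a$ grows. It would be interesting to know whether the method of Section 4 can confirm this.
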